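# A Simple Convergence Proof for Optimization Based Quality of Service Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof that the distributed Quality of Service routing algorithm of Lin and Shroff converges. The algorithm makes $K$ updates of the implicit link costs for each update of the routing variables. We work in the setting of the original theorem: utilities are concave and continuous, capacities are positive, and updates are synchronous and free of noise. Our proof rests on the fact that, for suitable stepsizes, a cost update never increases the dual objective. Compared with the original analysis, it has three advantages: (1) One inequality, summed over the cost updates, handles every finite $K$; (2) The stepsize bound for finite $K$ is larger and does not depend on $K$, as Lin and Shroff conjectured; and (3) For $K=\infty$, under the original stepsize bound, the costs are shown to converge even when the optimal costs are not unique.

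## 1 Introduction

A network that offers Quality of Service (QoS) must decide which connections to admit and on which paths to carry them. When link capacities are large, nearly optimal decisions can be drawn at random with fixed probabilities that solve a concave program. Lin and Shroff [5] designed a distributed algorithm for this program. Each link adjusts an implicit cost according to its load. Each source responds to these costs while staying close to a reference point, and the reference point is moved after every $K$ cost updates.

If $K=\infty$, this is the classical proximal point method. A real network must use a finite $K$, and then the reference point moves before the costs have settled. The main theorem of [5], Proposition 2 there, states that the algorithm still converges when the stepsizes are small enough. Its proof estimates a product in which a subgradient at one iterate is paired with a different iterate. This takes a long case analysis of the multipliers of the path constraints. For $K>1$, the resulting errors must also be added over pairs of cost updates, which leads to a stepsize bound of order $1/K^2$.

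In this paper, we compare iterates through the *value* of the dual objective. This value is bounded below by the change in the squared distance of the reference point from an optimum. It is bounded above by a telescoping expression in the costs. Because it does not increase during the $K$ cost updates, the two bounds can be joined without any error term. This approach has the following advantages:

(1) The proof is short. All finite $K$ are treated together, using one lemma whose proof bounds three terms. This part of the argument does not look at individual paths or their multipliers.

(2) The stepsize bound does not depend on the finite value of $K$. It is twice the bound of [5] for $K=1$, and $5K(K+1)/4$ times that bound for $1<K<\infty$. This proves the conjecture in the remark after [5, Proposition 2].

(3) For $K=\infty$, the same lemma gives convergence of the routing variables under the original stepsize bound. The argument in [5] stops at this point, although the statement there also covers the costs. We add a separate argument for the costs, which is needed only when $K=\infty$ and the optimal costs are not unique.

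### 1.1 Related Work

Lin and Shroff also studied the algorithm for general multi-path utility maximization [6], and Zhang et al. [10] adapted its single-update form to wireless power allocation. We take from [5] the change of variables, the Lyapunov function with its treatment of relaxation, the Cauchy–Schwarz bound on the routing matrix, and the closing argument by cluster points. We replace the proof that the Lyapunov function decreases, which is where the difficulty lies. No lemma of [5] is assumed.

The closest short proofs come from the literature on primal-dual splitting. For $K=1$ and no relaxation, the algorithm is, after rescaling, a special case of the method of Chen, Huang and Zhang [4]. Their Theorem 3.1 already gives our stepsize bound in that case. A similar predictor-corrector pattern appears earlier in [2]. Chen and Loris [3] allow any finite $K$, with a stepsize independent of $K$. However, their new reference point is the *average* of the $K$ responses of the sources, and their proof applies convexity to this average. The algorithm of [5] uses only the *last* response, so it is not covered by [3] when $K>1$. Our estimate for a single cost update is essentially the one that [3, 4] obtain by adding several proximal inequalities. The difference is that we keep the dual objective inside the estimate, and its monotonicity then removes the need for averaging.

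Our remaining tools are standard. Lemma 2 is the basic inequality for a projected gradient step (see [1, Chapter 10]), which we prove directly. For $K=\infty$, our bound on the reference point is the usual one for the proximal point method [9]. Lemma 3 uses the familiar law of demand: an optimal quantity cannot rise when its price rises.

Section 2 describes the model and the algorithm. Section 3 states the convergence result and explains the idea, and Section 4 concludes. The complete proof is in the Appendix.

## 2 QoS Routing as an Optimization Problem

### 2.1 The Model

There are finitely many links and classes. Link $l$ has capacity $R^l>0$. Class $i$ has arrival rate $\lambda_i$, mean holding time $1/\mu_i$, bandwidth requirement $r_i$ and revenue rate $v_i$, all positive. It sends an arriving flow to its $j$-th path with probability $p_{ij}$, for $j=1,\dots,\theta(i)$. We put $H^l_{ij}=1$ when this path contains link $l$, and $H^l_{ij}=0$ when it does not. The utility $U_i$ of the admission probability is concave and continuous on $[0,1]$. We allow the limiting value $U_i(0)=-\infty$, so that the logarithm is included. The routing problem of [5] is

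$$\max_{p_{ij}\ge 0,\ \sum_j p_{ij}\le 1}\ \sum_i \frac{\lambda_i v_i}{\mu_i}\,U_i\Big(\sum_j p_{ij}\Big)\quad\text{subject to}\quad \sum_{i,j}\frac{\lambda_i r_i}{\mu_i}H^l_{ij}\,p_{ij}\le R^l\ \text{ for all } l .$$

It is convenient to work with the loads $x_{ij}=d_ip_{ij}$, where $d_i=\lambda_ir_i/\mu_i$. Let $f_i(s)=(\lambda_iv_i/\mu_i)\,U_i(s/d_i)$ for $0\le s\le d_i$, and let $f(x)=\sum_i f_i(\sum_j x_{ij})$ for $x\ge0$. Both functions are $-\infty$ elsewhere. Then $f$ is concave and upper semicontinuous, and the problem reads

$$J=\max\{f(x): Hx\le R\}. \tag{1}$$

### 2.2 The Distributed Algorithm

Each link has a stepsize $\alpha^l>0$. Each class has a proximal parameter $\nu_i>0$, which in the load variables becomes $c_i=\mu_i\nu_iv_i/(\lambda_ir_i^2)$. Let $A$ be the diagonal matrix with entry $\alpha^l$ for link $l$, and let $V$ be the diagonal matrix with entry $c_i$ for each path of class $i$. We absorb a factor $1/2$ into the norms:

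$$\|q\|_A^2=\tfrac12\,q^TA^{-1}q,\qquad \|x\|_V^2=\tfrac12\,x^TVx .$$

For implicit costs $q\ge0$ and a reference point $y$, define the Lagrangian, the dual objective, the response of the sources and the cost update by

$$\begin{aligned}
L(x,q,y)&=f(x)-q^T(Hx-R)-\|x-y\|_V^2,\\
D(q,y)&=\max_x L(x,q,y),\\
X(q,y)&=\operatorname{argmax}_x L(x,q,y),\\
T(q,y)&=\big[\,q+A\,(HX(q,y)-R)\,\big]^+ .
\end{aligned}$$

As in [5, Appendix B], we allow a relaxation factor $0<\beta_i\le1$ for each class. The algorithm in the main text of [5] has $\beta_i=1$.

**Algorithm $\mathcal A$:** Start from any $y(0)$ and any $q(0)\ge0$. Round $t$ has two steps.

- A1) Put $q(t,0)=q(t)$, and $q(t,k+1)=T(q(t,k),y(t))$ for $0\le k<K$. Put $q(t+1)=q(t,K)$. For $K=\infty$ this means $\lim_k q(t,k)$, whose existence we will prove.
- A2) Put $z(t)=X(q(t+1),y(t))$ and $y_{ij}(t+1)=(1-\beta_i)\,y_{ij}(t)+\beta_i\,z_{ij}(t)$.

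We call $(y^*,q^*)$ a *stationary point* if $X(q^*,y^*)=y^*$ and $T(q^*,y^*)=q^*$.

## 3 Convergence of the Distributed Algorithm

Let $\mathcal L$ be the largest number of links on a path, and let $\mathcal S$ be the largest number of paths that share a link. We measure the stepsizes by

$$\rho=\frac{\mathcal S\mathcal L\,\max_l\alpha^l}{\min_i c_i}.$$

**Proposition 1** *In the model of Section 2, suppose that either*

$$1\le K<\infty\ \text{ and }\ \rho<1,\qquad\text{or}\qquad K=\infty\ \text{ and }\ \rho<2 .$$

*Then algorithm $\mathcal A$ is well defined, and $(y(t),q(t))$ converges to a stationary point $(y^*,q^*)$. The vector $y^*$ solves (1), so the routing probabilities $y^*_{ij}/d_i$ are optimal.*

*Remark:* In this notation, Propositions 2 and 5 of [5] assume $\rho<1/2$ for $K=1$, $\rho<4/(5K(K+1))$ for $1<K<\infty$, and $\rho<2$ for $K=\infty$. Proposition 1 therefore contains both.

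The idea for finite $K$ is as follows. Let $W(t)$ be a suitably weighted squared distance from $y(t)$ to $y^*$. We will show that, for every $k<K$,

$$\begin{aligned}
W(t+1)-W(t)&\le D(q(t,K),y(t))-J\\
&\le D(q(t,k+1),y(t))-J\\
&\le \|q(t,k)-q^*\|_A^2-\|q(t,k+1)-q^*\|_A^2 .
\end{aligned}$$

The first inequality comes from the strong concavity of $L$ in $x$. The other two come from Lemma 2. Summing over $k$ shows that $KW(t)+\|q(t)-q^*\|_A^2$ never increases. Appendix A carries this out, and Appendix B completes the case $K=\infty$.

A threshold on $\rho$ that is valid for all finite $K$ cannot exceed $4/3$. To see this, take one link and one path, with $f(x)=x$ on $[0,2]$, $R=c=\beta=K=1$, and $\alpha=\rho=4/3$. For $0<|\epsilon|\le1/3$, one round sends $(y,q)=(1+\epsilon,\,1-2\epsilon)$ to $(1-\epsilon,\,1+2\epsilon)$, so the algorithm oscillates forever.

## 4 Conclusion and Future Work

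We proved the convergence theorem of Lin and Shroff by following the value of the dual objective through each round. The proof also shows that the links can use the same stepsizes for every $K$.

We leave two questions for future work: (1) The best threshold on $\rho$ that is valid for all finite $K$ lies between $1$ and $4/3$, and we have not determined it. (2) Our proof assumes exact and synchronous updates. With delays or measurement noise, the dual objective need not be monotone, and it would be useful to know whether a stepsize independent of $K$ still suffices.

## 5 Appendix

## A Proof of Proposition 1

### A.1 Preliminaries

We use two textbook facts of convex analysis.

*The proximal map* ([7], [8, Section 31]). Since $f$ is proper, concave and upper semicontinuous, the maximizer $X(q,y)$ exists, is unique and depends continuously on $(q,y)$. The value $D$ is also continuous, and so is the map $T$. Moreover,

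$$x=X(q,y)\iff x\text{ maximizes } f(x')-w^Tx'\text{ over }x',\quad\text{where } w=H^Tq+V(x-y). \tag{2}$$

As a function of $x'$, the expression $f(x')-w^Tx'$ differs from $L(x',q,y)+\|x'-x\|_V^2$ by a constant. Hence

$$L(x',q,y)+\|x'-X(q,y)\|_V^2\le D(q,y)\quad\text{for all }x'. \tag{3}$$

*The Kuhn–Tucker theorem* ([8, Theorems 28.2 and 28.3]). The maximum in (1) is attained, and a small positive vector $x^\circ$ satisfies Slater's condition: $f(x^\circ)>-\infty$ and $Hx^\circ<R$. Therefore $f(x)-q^T(Hx-R)$, with $q\ge 0$, has a saddle point. At every saddle point $(y^*,q^*)$, the vector $y^*$ solves (1) and

$$f(x)-q^{*T}(Hx-R)\ \le\ J\ \le\ f(y^*)-q^T(Hy^*-R)\quad\text{for all }x\text{ and all }q\ge0. \tag{4}$$

The saddle points are exactly the stationary points. Indeed, by (2), $X(q^*,y^*)=y^*$ says that $y^*$ maximizes $f(x)-q^{*T}Hx$. Given this, $T(q^*,y^*)=q^*$ says that $Hy^*\le R$ and $q^{*T}(Hy^*-R)=0$.

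The stepsizes enter only through the following use of the Cauchy–Schwarz inequality, applied to the sum over all $(l,i,j)$ with $H^l_{ij}=1$:

$$|u^THx|\le\Big(\mathcal S\sum_l (u^l)^2\Big)^{1/2}\Big(\mathcal L\sum_{i,j}x_{ij}^2\Big)^{1/2}\le 2\sqrt\rho\,\|u\|_A\|x\|_V\le\rho\|u\|_A^2+\|x\|_V^2. \tag{5}$$

**Lemma 2** *Let $q\ge0$, $x=X(q,y)$ and $q^+=T(q,y)$. For every $\hat q\ge0$,*

$$D(q^+,y)\le L(x,\hat q,y)+\|q-\hat q\|_A^2-\|q^+-\hat q\|_A^2-(1-\rho)\|q^+-q\|_A^2. \tag{6}$$

*In particular, taking $\hat q=q$,*

$$D(q^+,y)\le D(q,y)-(2-\rho)\|q^+-q\|_A^2. \tag{7}$$

**Proof:** Let $x^+=X(q^+,y)$. Since $L$ is affine in the costs,

$$D(q^+,y)-L(x,\hat q,y)=\big[L(x^+,q,y)-D(q,y)\big]+(q-q^+)^TH(x^+-x)+(\hat q-q^+)^T(Hx-R).$$

By (3), the first term is at most $-\|x^+-x\|_V^2$. By (5), the second is at most $\rho\|q^+-q\|_A^2+\|x^+-x\|_V^2$. Since $q^+$ is the componentwise projection of $q+A(Hx-R)$ onto $[0,\infty)$, the third is at most

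$$(\hat q-q^+)^TA^{-1}(q^+-q)=\|q-\hat q\|_A^2-\|q^+-\hat q\|_A^2-\|q^+-q\|_A^2 .$$

Adding the three bounds gives (6). *Q.E.D.*

### A.2 The Main Proof

Let $(y^*,q^*)$ be any stationary point, and put

$$W(t)=\sum_{i,j}\frac{c_i}{2\beta_i}\,\big(y_{ij}(t)-y^*_{ij}\big)^2 .$$

Inequality (3) with $x'=y^*$, together with the right half of (4), gives

$$\|X(q,y)-y^*\|_V^2-\|y-y^*\|_V^2\le D(q,y)-J . \tag{8}$$

Applying the convexity of the square to step A2), and then (8), we get

$$W(t+1)-W(t)\le\|z(t)-y^*\|_V^2-\|y(t)-y^*\|_V^2\le D(q(t+1),y(t))-J. \tag{9}$$

Within round $t$, write $y=y(t)$, $q_k=q(t,k)$ and $x_k=X(q_k,y)$. Inequality (6) with $\hat q=q^*$, together with the left half of (4), gives

$$D(q_{k+1},y)-J\le\|q_k-q^*\|_A^2-\|q_{k+1}-q^*\|_A^2-(1-\rho)\|q_{k+1}-q_k\|_A^2-\|x_k-y\|_V^2. \tag{10}$$

#### A.2.1 $K<\infty$

By (7), $D(q(t+1),y)\le D(q_{k+1},y)$ for every $k<K$. So, by (9), $W(t+1)-W(t)$ is at most the right side of (10). Sum over $k=0,\dots,K-1$. Since $\rho<1$, we may discard the last two terms of (10) for $k\ge1$. With $E(t)=KW(t)+\|q(t)-q^*\|_A^2$, the result is

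$$E(t+1)\le E(t)-(1-\rho)\,\|T(q(t),y(t))-q(t)\|_A^2-\|X(q(t),y(t))-y(t)\|_V^2 .$$

Thus $(y(t),q(t))$ is bounded, and both subtracted terms tend to zero. By continuity, any cluster point of $(y(t),q(t))$ is stationary. Choose one as $(y^*,q^*)$. Then $E(t)$ is nonincreasing and tends to zero along a subsequence, so $E(t)\to0$. This proves Proposition 1 for finite $K$. *Q.E.D.*

#### A.2.2 $K=\infty$

For the Slater point $x^\circ$,

$$D(q,y)\ge f(x^\circ)+q^T(R-Hx^\circ)-\|x^\circ-y\|_V^2. \tag{11}$$

So, as long as $y$ is bounded, $D$ is bounded below, and an upper bound on $D(q,y)$ bounds $q\ge0$.

We first show that step A1) converges. By (7) and (11), the values $D(q_k,y)$ are nonincreasing, the $q_k$ are bounded, and $\sum_k\|q_{k+1}-q_k\|_A^2<\infty$. Let $\hat q$ be a cluster point of the $q_k$. Then $L(x_k,\hat q,y)\le D(\hat q,y)\le D(q_{k+1},y)$, so (6) and $\rho<2$ give

$$\|q_{k+1}-\hat q\|_A^2\le\|q_k-\hat q\|_A^2+\|q_{k+1}-q_k\|_A^2 .$$

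The last terms are summable and a subsequence of $q_k$ tends to $\hat q$, so $q_k\to\hat q$. Hence $q(t+1)$ exists, and it is a fixed point of $T(\cdot,y(t))$.

Now let $k\to\infty$ in (10), and combine the result with (9):

$$W(t+1)-W(t)\le D(q(t+1),y(t))-J\le-\|z(t)-y(t)\|_V^2. \tag{12}$$

Thus $W(t)$ is nonincreasing, and all three members of (12) tend to zero. In particular, $y(t)$ is bounded, and by (11) so is $q(t+1)$. By continuity, every cluster point of $(y(t),q(t+1))$ is stationary. Choosing one as $(y^*,q^*)$, we get $W(t)\to0$, that is, $y(t)\to y^*$.

If the optimal costs are unique, then $q(t)\to q^*$ follows at once. Appendix B shows that $q(t)$ converges in general.

## B Convergence of the Implicit Costs when $K=\infty$

Only this part uses the form $f(x)=\sum_if_i(\sum_jx_{ij})$. The next lemma says that, near one optimal cost vector, an update has no component pointing away from another.

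**Lemma 3** *Let $(y^*,\bar q)$ and $(y^*,q')$ be stationary points. For all $(y,q)$ with $q\ge 0$ that are close enough to $(y^*,\bar q)$,*

$$(\bar q-q')^TA^{-1}\big(T(q,y)-q\big)\le0 .$$

**Proof:** Given $(y,q)$, let $x=X(q,y)$ and $q^+=T(q,y)$, and let $w$ be as in (2). Put $m_i=\min_jw_{ij}$ and $\sigma=R-Hx+A^{-1}(q^+-q)$. Consider the following finitely many pairs $(a,b)$, each consisting of a price and a quantity:

$$\Big(m_i,\ \sum_jx_{ij}\Big),\qquad (w_{ij}-m_i,\ x_{ij}),\qquad (q^{+,l},\ \sigma^l).$$

In each pair, $b$ maximizes $g(s)-as$ over $s\ge0$, where $g=f_i$ for the first kind and $g=0$ for the other two. For the first two kinds this follows from (2), because class $i$ can put any total load on a path with $w_{ij}=m_i$. For the third kind, the projection gives $q^{+,l}\ge0$, $\sigma^l\ge0$ and $q^{+,l}\sigma^l=0$.

Mark the values at $(y^*,q')$ by a prime, and those at $(y^*,\bar q)$ by a bar. Adding the optimality inequalities for $b$ and $b'$ gives $(a-a')(b-b')\le0$. The prices are continuous in $(y,q)$. So, near $(y^*,\bar q)$, the difference $a-a'$ has the same strict sign as $\bar a-a'$ whenever the latter is nonzero. Hence $(\bar a-a')(b-b')\le0$ for every pair. Summing over all pairs, the terms in $m_i$ cancel, and we obtain

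$$(\bar w-w')^T(x-y^*)+(\bar q-q')^T(\sigma-\sigma')\le0 .$$

Substituting $\bar w-w'=H^T(\bar q-q')$ and $\sigma-\sigma'=A^{-1}(q^+-q)-H(x-y^*)$ gives the claim. *Q.E.D.*

We now finish the proof of Proposition 1, with $y^*=\lim y(t)$. By (7),

$$D(q(t+1),y(t))\le D(q(t,k),y(t))\le D(q(t),y(t)).$$

The left side tends to $J$ by (12). So does the right side, because $y(t)-y(t-1)\to0$ and $D$ is uniformly continuous on bounded sets. By (11) and (7), the vectors $q(t,k)$ are therefore bounded, and $q(t,k+1)-q(t,k)\to0$ as $t\to\infty$, uniformly in $k$.

Let $Q$ be the set of all limits of sequences $q(t_n,k_n)$ with $t_n\to\infty$. It is nonempty and compact. Each $q\in Q$ satisfies $T(q,y^*)=q$ and $D(q,y^*)=J$. By (8), the second equality gives $X(q,y^*)=y^*$, so $(y^*,q)$ is stationary. It remains to show that $Q$ is a single point.

Fix $q'\in Q$, and let $\bar q\in Q$ be farthest from $q'$. Suppose that $\delta=\|\bar q-q'\|_A^2>0$, and put

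$$\varphi(q)=\tfrac12(\bar q-q')^TA^{-1}(q-q'),$$

so that $\varphi(q')=0$ and $\varphi(\bar q)=\delta$. For each $n>1/\delta$, the iterates enter and leave the closed half-space $\{\varphi\le\delta-1/n\}$ in arbitrarily late rounds. A closed set cannot be left by passing to the limit $k\to\infty$. Hence some single cost update $u_n\mapsto u_n^+$, in a round $t_n\ge n$, satisfies

$$\varphi(u_n)\le\delta-1/n<\varphi(u_n^+). \tag{13}$$

Every cluster point $q$ of $u_n^+$ lies in $Q$ and has $\varphi(q)\ge\delta$. By the choice of $\bar q$,

$$\|q-\bar q\|_A^2=\|q-q'\|_A^2-2\varphi(q)+\delta\le0 .$$

So $u_n^+\to\bar q$, and hence $(y(t_n),u_n)\to(y^*,\bar q)$. For large $n$, Lemma 3 gives $\varphi(u_n^+)\le\varphi(u_n)$, which contradicts (13). Therefore $Q=\{q'\}$, and $(y(t),q(t))$ converges to the stationary point $(y^*,q')$. *Q.E.D.*
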